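# Coverage Hole Prevention Can Lock Quadcopter Teams with Bounded Zoom

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper shows that, when the radii of circular fields of view (FOVs) are bounded, forbidding coverage holes in the plane can by itself lock a team of quadcopters. We construct hole-free deployments that no controller can deform, beyond rigid motions and a prescribed small play, without opening a hole. No connectivity or collision constraint is imposed. For every $N\ge12$, such deployments exist for $2N+1$ identical quadcopters whose ratio of smallest to largest radius lies in a short interval just below $\sin(3\pi/N)/(1-\sin(\pi/N))$. This threshold tends to zero, so the lock occurs for arbitrarily wide zoom ranges. It occurs for every ratio in $(0,1]$, with a suitable team size, if one quadcopter is given a suitable smaller maximal radius. At the threshold, there are arbitrarily small holes that cannot be removed without first creating a hole of fixed size. We also study controllers that never decrease the coverage objective, under a uniform density and either a fixed radial sensing profile or area coverage with bounded radii. For every $n\ge6$, hole prevention confines such controllers to an $O(1/n)$ fraction of the optimum from an open set of initial states of $n$ identical quadcopters.

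## I. Introduction

A team of quadcopters with downward-facing cameras can miss an event that occurs in an unmonitored area enclosed by its FOVs. Funada et al. [1] prevent such holes among trios of quadcopters by filtering a coverage controller through nonsmooth control barrier functions (NCBFs). Their analysis places no limit on altitude or focal length, and it uses the fact that a quadcopter can always eliminate a hole by enlarging its FOV far enough. In their simulations and experiments, the filter costs little coverage, and a hole that appears is subsequently removed.

Real cameras have a bounded zoom range, and real quadcopters have a bounded flight altitude. One might expect a better filter to retain these favorable properties under such limits. After all, FOVs may overlap freely and the team may split, so the safe set appears to leave much room.

We show that this expectation fails for every controller, centralized or distributed. The obstruction is in the safe set itself. A point that is barely covered by three FOVs ties them together, and a narrow opening that must not close keeps two FOVs apart. These two effects can balance each other so that the whole team is immobilized.

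### A. Related Work

The trio condition and its NCBF encoding are developed in [1], [2]. The work [3] proposes a distributed feedback for closing holes among disks of fixed radius. It gives computable lower bounds on the cumulative hole area, but does not guarantee closure. The work [4] shows that quadratic programs with barrier constraints can create undesirable stable equilibria. Such an equilibrium is a property of one controller, whereas our locking theorem concerns all continuous motions.

Locked states are known in other settings. Tree linkages can lock [5], and configuration spaces of hard disks in a container can be disconnected [6]. The closest work is that of Connelly and Zhang [7], who use equilibrium stresses to prove the rigidity of circle packings whose radii may change in one direction only. Their examples include a central disk surrounded by petals. In [7], contacts are prescribed. Here no contact is prescribed, there is no container, and every constraint comes from the absence of holes. To our knowledge, no locked state was previously known for this safe set.

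We borrow two methods. The first is the prestress test of Connelly and Whiteley [8]. The second is the idea of Connelly, Demaine, and Rote [9] of obtaining a locked configuration by perturbing a rigid self-touching one.

### B. Proposed Approach and Contributions

We arrange the FOVs as a wheel consisting of a hub, a ring of petals, and a rim. Near this deployment, the absence of holes is expressed by the inequalities of a tensegrity. We prove that the tensegrity is rigid by an exact calculation that covers every $N\ge7$. The contributions are as follows.

- **(a)** We construct locked teams of identical quadcopters for a sequence of intervals of zoom ratios, including arbitrarily wide zoom ranges. With one suitably chosen nonidentical quadcopter, every zoom ratio admits a locked team (Theorem 2). For a suitable density, a locked team of $n$ quadcopters never sees more than $1/n$ of what a hole-free deployment can see (Corollary 1).
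- **(b)** At the critical zoom ratios, we exhibit arbitrarily small holes whose removal requires passing through a hole of fixed size (Theorem 3).
- **(c)** For identical quadcopters, a uniform density, and the two sensing models of Section V, we show that no hole-preventing ascent controller guarantees more than an $O(1/n)$ fraction of the optimum (Theorem 4).

These results do not contradict the invariance theorem of [1], since a locked team is safe. They show that guarantees of redeployment and of hole recovery cannot be added to it for general bounded zoom ranges.

## II. Preliminaries

In this section, we collect the facts on power diagrams and tensegrities used later. We identify the plane with $\mathbb C$.

### A. Power Diagrams

For closed disks $\mathcal F_i$ with centers $x_i$ and radii $R_i>0$, let
$$d_i(q)=|q-x_i|^2-R_i^2,\qquad d(q)=\min_i d_i(q).$$
The uncovered set is $\{d>0\}$. A trio of disks with noncollinear centers has a unique *radical center*, at which its three powers $d_i$ agree. This point depends continuously on the disks. We call the trio *regular* if every other disk has strictly larger power there. The *triangle* of a trio is the convex hull of its centers.

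We use the following form of the duality between power diagrams and triangulations [10]. Suppose that the triangles of some regular trios tile the convex hull of all centers. Then their radical centers are the only vertices of the power diagram. Moreover, each triangle side on the boundary of the hull corresponds to an unbounded edge of the diagram. This edge starts at the radical center of that triangle and follows the radical axis of the side's two disks.

**Lemma 1.** *(i) Every bounded component of $\{d>0\}$ contains a vertex of the power diagram.*

*(ii) Consider a regular trio of pairwise intersecting disks whose radical center $v$ is interior to its triangle. The three disks have a common point if and only if $d(v)\le0$, and in that case they cover the triangle. They have a common interior point if and only if $d(v)<0$. If $d(v)>0$, the component of $\{d>0\}$ containing $v$ lies in the triangle.*

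*Proof.* (i) The function $d$ attains its maximum over the component. Since each $d_i$ is strictly convex, the maximizer cannot be interior to a cell or to an edge.

(ii) For convex weights $t_i$ on the trio and $\bar x=\sum t_ix_i$, we have
$$\sum t_id_i(q)=d(v)+|q-\bar x|^2-|v-\bar x|^2 .$$
Taking $\bar x=v$ gives the claims on common points, and taking $\bar x=q$ gives the covering claim. The last claim holds because the sides of the triangle are covered. ∎

### B. Tensegrities

A tensegrity is a graph with node positions $y_a\in\mathbb C$, whose edges are either *cables* or *struts*. A placement of the nodes is *feasible* if no cable is longer and no strut is shorter than in $y$. For an edge $e=ab$, write $\Delta_ey=y_a-y_b$.

A *proper stress* consists of numbers $\omega_e$, positive on cables and negative on struts, with $\sum_b\omega_{ab}(y_b-y_a)=0$ at every node $a$. A *flex* is a velocity assignment $u$ with $\langle\Delta_ey,\Delta_eu\rangle=0$ on every edge. The *energy* is
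$$E(u)=\sum_e\omega_e|\Delta_eu|^2 .$$
The following is the prestress test of [8]. We include a proof of the form that we need.

**Lemma 2.** *Suppose that, for some proper stress, $E(u)>0$ for every flex that is not an infinitesimal rigid motion. Then every feasible placement sufficiently close to $y$ is a rigid copy of $y$.*

*Proof.* Otherwise there are feasible placements $y+u$ with $u\ne0$ and $u\to0$. After applying the rigid motion that minimizes $\|u\|$, we may assume that $u$ is orthogonal to all infinitesimal rigid motions. Each number
$$\omega_e\big(2\langle\Delta_ey,\Delta_eu\rangle+|\Delta_eu|^2\big)$$
is nonpositive by feasibility, and their sum is $E(u)$ by equilibrium. Hence $E(u)\le0$, and each of these numbers is $O(\|u\|^2)$. A limit point of $u/\|u\|$ is therefore a flex of nonpositive energy that is not an infinitesimal rigid motion, a contradiction. ∎

## III. Problem Statement

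### A. Quadcopters and Environment

As in [1], Quadcopter $i$ sees a closed disk $\mathcal F_i$ whose radius is proportional to its altitude divided by its focal length. Limits on these two quantities confine the radius to a *range* $[R_i^-,R_i^+]$.

A *state* $\mathbf p=(x_i,R_i)_{i=1}^n$ is *admissible* if every radius is in its range. A *motion* is a continuous path of admissible states. We make no assumption on the dynamics or on communication. Open sets of states are taken relative to the admissible set.

States are compared up to rigid motion by
$$\operatorname{dist}(\mathbf p,\mathbf p')=\min_\Phi\max_i\big(|x_i-\Phi(x_i')|+|R_i-R_i'|\big),$$
where $\Phi$ runs over the orientation-preserving isometries of the plane.

### B. Unmonitored Areas and Locked States

**Definition 1.** A *hole* is a bounded component of $\mathbb C\setminus\bigcup_i\mathcal F_i$. It is a *trio hole* if it lies in the triangle of a regular trio of pairwise intersecting FOVs.

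Trio holes are the ones that [1] prevents. We count holes throughout the plane, so the team cannot hide one outside the mission space.

**Definition 2.** An admissible state $\mathbf p$ is *$\varepsilon$-locked* if it has no hole and every motion from $\mathbf p$ that never has a trio hole stays within distance $\varepsilon$ of $\mathbf p$.

The definition requires the initial state to have no hole of any kind, while the motion has to avoid only trio holes. A locked state is thus locked under either notion of safety.

## IV. Locking by Hole Prevention

In this section, we first construct the deployment and describe the safe set near it. We then prove that a limiting deployment is rigid and derive the locking results.

### A. The Wheel

Fix $N\ge7$ and $k\in(0,1]$. Set
$$\alpha=\pi/N,\qquad s=\sin\alpha,\qquad c=\cos\alpha,\qquad \beta=\arcsin(ks),$$
$$\gamma=\alpha+\beta,\qquad \delta=2\alpha+\beta,\qquad m=k+2\cos\gamma .$$
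Note that $0<\beta\le\alpha$ and $\delta<\pi/2$. For $j\in\mathbb Z/N$, let $\zeta_j=e^{2\mathrm ij\alpha}$, $P_j=k\zeta_j$, and $Q_j=m\zeta_j$.

For $\rho>0$, the *wheel* $\mathbf p(N,k,\rho)$ consists of $2N+1$ disks:

- the *hub* $O$, with center $o=0$ and radius $k$;
- the *petals* $A_j$, with radius $1$ and centers $a_j=P_j+e^{\mathrm i\gamma}\zeta_j=P_{j+1}+e^{-\mathrm i\gamma}\zeta_{j+1}$;
- the *rim disks* $B_j$, with radius $\rho$ and centers $b_j=(m+\rho)\zeta_j$.

The points $P_j,a_{j-1},Q_j,a_j$ form a rhombus of side $1$. Hence the boundaries of $O,A_{j-1},A_j$ meet at $P_j$, and those of $A_{j-1},A_j,B_j$ meet at $Q_j$.

The center $a_j$ lies at distance $a=kc+\cos\beta$ on the ray in direction $e^{\mathrm i\alpha}\zeta_j$, which we call the *$j$-th axis*. In coordinates along this axis, $Q_j=a+e^{-\mathrm i\delta}$. Therefore
$$mc=a+\cos\delta,\qquad ms=\sin\delta. \tag{1}$$
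Consecutive rim disks are disjoint if and only if $(m+\rho)s>\rho$, that is, if and only if $\rho$ is smaller than
$$\rho_N(k)=\frac{ms}{1-s}=\frac{\sin\delta}{1-s}. \tag{2}$$
We write
$$\rho_N=\rho_N(1)=\frac{\sin(3\pi/N)}{1-\sin(\pi/N)}.$$
This sequence decreases to $0$, with $\rho_{11}\approx1.052$ and $\rho_{12}\approx0.954$.

Let $\rho^*=\rho_N(k)$, and call $\mathbf p^*=\mathbf p(N,k,\rho^*)$ the *critical wheel*. Its consecutive rim disks are tangent. For states near $\mathbf p^*$, we keep the names of the disks and their centers. We let $P_j$, $Q_j$, and $S_j$ denote the radical centers of the trios
$$\{O,A_{j-1},A_j\},\qquad\{A_{j-1},A_j,B_j\},\qquad\{A_j,B_j,B_{j+1}\}, \tag{3}$$
respectively.

**Lemma 3.** *In a sufficiently small neighborhood of $\mathbf p^*$, the values $d(S_j)$ are bounded below by a positive constant, and a state is hole-free if and only if*
$$d(P_j)\le0,\qquad d(Q_j)\le0,\qquad B_j\cap B_{j+1}=\emptyset\qquad\text{for all }j. \tag{4}$$
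*If the first, second, or third condition fails, then $P_j$, $Q_j$, or $S_j$, respectively, lies in a trio hole.*

*Proof.* We first examine $\mathbf p^*$. Let $T_j$ be the tangency point of $B_j$ and $B_{j+1}$, which lies on the $j$-th axis. Since $\rho^*c>\sin\delta>1-\cos\delta$, equation (1) gives $|T_j|=(m+\rho^*)c>a+1$.

Along this axis, the power with respect to $A_j$ minus the power with respect to $B_j$ is affine. It is negative at distance $a+1$ and positive at $T_j$. By symmetry, $S_j$ lies on the axis, so
$$a+1<|S_j|<|T_j| .$$
Thus $S_j$ is interior to its triangle and has positive power with respect to its trio.

The directions from $P_j$ to the centers of its trio are $-\zeta_j$ and $e^{\pm\mathrm i\gamma}\zeta_j$. Those from $Q_j$ are their negatives. Since $0<\gamma<\pi/2$, both points are interior to their triangles, and the circles through them cross transversally. Consequently, every pair in (3), other than a pair of rim disks, has a common interior point.

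All trios in (3) are regular. Indeed, among the petals, or among the rim disks, the power of a point increases strictly with the angle at the origin between the point and the center. This excludes every competitor of a type already present in the trio. The remaining competitors are excluded as follows:

- At $P_j$, the rim disks have positive power because they lie in $\{|q|\ge m\}$ and $m>k$.
- At $Q_j$, the hub has positive power because $m>k$.
- At $S_j$, the hub has power $|S_j|^2-k^2>(|S_j|-a)^2-1$.

The triangles tile the convex polygon with vertices $b_j$. To see this, divide each triangle $ob_jb_{j+1}$ into three at its interior point $a_j$. Then replace the diagonal $ob_j$ of each convex quadrilateral $oa_{j-1}b_ja_j$ by $a_{j-1}a_j$.

The regularity, the tiling, the overlaps, the interior positions of the radical centers, and the positivity of $d(S_j)$ all persist under small perturbations. Lemma 1(ii) now shows that a failure of (4) creates the stated trio hole.

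Conversely, suppose that (4) holds. The only uncovered vertices of the power diagram are the $S_j$. From $S_j$, an unbounded edge follows the radical axis of the disjoint disks $B_j$ and $B_{j+1}$. That axis misses both disks, so $d>0$ along the edge. Hence no $S_j$ lies in a hole, and Lemma 1(i) shows that there is no hole. ∎

### B. Rigidity of the Critical Wheel

We associate with $\mathbf p^*$ a tensegrity on the nodes $o,P_j,a_j,Q_j,b_j$. Its edges and their forces are listed below, with $h=\cos\delta/\cos\beta>0$. The coefficient $\omega_e$ is the force divided by the length.

| Edge | Type | Length | Force |
|---|---|---|---|
| $oP_j$ | cable | $k$ | $h$ |
| $P_ja_{j-1}$, $P_ja_j$ | cable | $1$ | $h/(2\cos\gamma)$ |
| $a_{j-1}Q_j$, $a_jQ_j$ | cable | $1$ | $1/(2\cos\gamma)$ |
| $Q_jb_j$ | cable | $\rho^*$ | $1$ |
| $b_jb_{j+1}$ | strut | $2\rho^*$ | $-1/(2s)$ |

This tensegrity has nontrivial flexes, so its rigidity cannot be read from first-order information. The following lemma is the main calculation of the paper.

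**Lemma 4.** *For every $N\ge7$ and $k\in(0,1]$, these coefficients form a proper stress, and $E(u)>0$ for every flex that is not an infinitesimal rigid motion.*

*Proof.* See Appendix A. ∎

Write $R(\cdot)$ for the radius of a disk. For $\mathbf p$ near $\mathbf p^*$, let $\Gamma(\mathbf p)$ be the maximum, over all $j$, of the quantities
$$d(P_j),\qquad d(Q_j),\qquad R(B_j)+R(B_{j+1})-|b_j-b_{j+1}|, \tag{5}$$
$$R(O)-k,\qquad R(A_j)-1,\qquad \rho^*-R(B_j). \tag{6}$$
The function $\Gamma$ is continuous and invariant under rigid motions.

**Lemma 5.** *Every state sufficiently close to $\mathbf p^*$ with $\Gamma(\mathbf p)\le0$ is a rigid copy of $\mathbf p^*$.*

*Proof.* The points $P_j$ and $Q_j$ belong to all three disks of their trios. Let $B_j'$ be the image of $B_j$ under the homothety with center $Q_j$ and ratio $\rho^*/R(B_j)\le1$. It has radius $\rho^*$, contains $Q_j$, and lies in $B_j$.

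Consecutive disks $B_j'$ have disjoint interiors. Their centers, together with $o,P_j,a_j,Q_j$, therefore form a feasible placement of the tensegrity close to the original one. By Lemmas 2 and 4, this placement is a rigid copy of the original. Every cable then has full length, so $R(O)=k$ and $R(A_j)=1$.

Each $B_j'$ now touches its two neighbors at two distinct points. Neither point is interior to $B_j$, because $B_{j\pm1}$ does not meet the interior of $B_j$. Nested disks with two common boundary points are equal, so $B_j=B_j'$. ∎

### C. Locked Teams

We next show that the critical wheel is surrounded by states with a hole of definite size. The argument is the compactness step of [9], applied to $\Gamma$.

**Theorem 1.** *Let $N\ge7$ and $k\in(0,1]$. For every sufficiently small $\varepsilon>0$, there are $\eta,r_0>0$ with the following property. Suppose that the hub has $R^+\le k+\eta$, the petals have $R^+\le1+\eta$, and the rim disks have $R^-\ge\rho^*-\eta$. Then every admissible state at distance exactly $\varepsilon$ from $\mathbf p^*$ has a trio hole containing an open disk of radius $r_0$.*

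*Proof.* Choose $\varepsilon$ so that Lemmas 3 and 5 hold up to distance $\varepsilon$. The set of all states at distance $\varepsilon$, admissible or not, is compact modulo rigid motions. By Lemma 5, $\Gamma$ has a positive minimum on it, which we denote by $2\eta$.

At an admissible state, the quantities (6) are at most $\eta$. Hence one of the quantities (5) is at least $2\eta$. By Lemma 3, a trio hole contains a point $v\in\{P_j,Q_j,S_j\}$ with $d(v)\ge d_0$, where $d_0>0$ is independent of the state. If $\bar R$ bounds the radii in the neighborhood, then $v$ is at distance at least $r_0=\sqrt{d_0+\bar R^2}-\bar R$ from every FOV. ∎

The critical wheel itself has holes, because its rim is closed. Relaxing the limits slightly opens the rim and yields the main result.

**Theorem 2.** *Let $\varepsilon>0$.*

*(i) For every $N\ge12$, there is $\eta>0$ such that, for every $\rho\in(\rho_N-\eta,\rho_N)$, the team of $2N+1$ quadcopters with common range $[\rho,1]$ has a nonempty open set of $\varepsilon$-locked states.*

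*(ii) For every $\rho\in(0,1]$, there are an integer $N\ge11$ and a nonempty open interval of values $k'\in(1-7/N,1)$ for which the same conclusion holds for the following team: $2N$ quadcopters have range $[\rho,1]$, and one has any range with upper limit $k'$. The integer $N$ depends only on $\rho$ and tends to infinity as $\rho\to0$.*

*In both cases, the set of admissible hole-free states is not path-connected.*

*Proof.* Fix a critical wheel with parameters $(N,k)$, and apply Theorem 1 with some $\varepsilon'\le\varepsilon/2$. Suppose that $(k',\rho)$ is sufficiently close to $(k,\rho_N(k))$, with $k'\le1$ and $\rho<\rho_N(k')$. Suppose also that the hub has upper limit $k'$ and all other quadcopters have range $[\rho,1]$. Then Theorem 1 applies, and $\mathbf p(N,k',\rho)$ is admissible and at distance less than $\varepsilon'$ from $\mathbf p^*$.

Multiply all centers of this state by a factor $t<1$ close to $1$. The rim disks stay disjoint, and $tP_j$ and $tQ_j$ become common interior points of their trios. By Lemmas 1 and 3, the resulting state has an open neighborhood of hole-free states, all at distance less than $\varepsilon'$ from $\mathbf p^*$.

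By Theorem 1, a motion from this neighborhood cannot reach distance $\varepsilon'$ from $\mathbf p^*$ without a trio hole. These states are therefore $\varepsilon$-locked. States with widely separated FOVs are hole-free and cannot be reached, which proves the last assertion.

For (i), take $k'=k=1$. The range is nonempty because $\rho_N<1$ for $N\ge12$.

For (ii), choose $N\ge11$ with $\rho_{N+1}\le\rho<\rho_N$. By (1),
$$\frac{dm}{dk}=\frac{\cos\delta}{\cos\beta}\ge\frac{\cos3\alpha}{\cos\alpha}=1-4s^2>0.68 .$$
Since $m\le3$, it follows that $\rho_N(1-7/N)/\rho_N<1-1.5/N$. On the other hand, $m=3-4s^2$ at $k=1$ increases with $N$, and $\sin\frac{\pi}{N+1}\ge\frac{N}{N+1}s$. Hence
$$\frac{\rho_{N+1}}{\rho_N}\ge1-\frac1{(N+1)(1-s)}>1-\frac{1.4}{N+1}.$$
Thus $\rho_N(k)=\rho$ for some $k\in(1-7/N,1)$. As $\rho_N(\cdot)$ is strictly increasing, every $k'$ slightly larger than $k$ has the required properties. ∎

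For example, $N=12$ gives $25$ identical quadcopters. The petals are centered at distance $2\cos(\pi/12)\approx1.932$ from the hub. The rim disks have radius just below $\rho_{12}\approx0.954$ and are centered at distance about $3.686$.

**Corollary 1.** *Consider a team of $n$ quadcopters in one of the locked states of Theorem 2. There is a density for which some admissible hole-free state sees all of the mass, while every motion without trio holes sees at most $1/n$ of it at any time.*

*Proof.* Along such motions, the union of the FOVs has diameter at most some $\Delta$. Place mass $1/n$ on each of $n$ sufficiently small disks at mutual distances greater than $\Delta+2$. The locked team meets at most one of them at a time. Centering one FOV on each disk covers all of them with disjoint FOVs. ∎

We finally consider recovery from a hole that is already present.

**Theorem 3.** *Let $N\ge12$, and let $2N+1$ quadcopters have common range $[\rho_N,1]$. There is $r_0>0$ with the following property. For every $\epsilon>0$, some admissible state has holes of total area less than $\epsilon$, and yet every motion from it to a hole-free state passes through a state with a trio hole containing an open disk of radius $r_0$.*

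*Proof.* Take $k=1$, and fix $\varepsilon$ and $r_0$ as in Theorem 1. No admissible state within distance $\varepsilon$ of $\mathbf p^*$ is hole-free. Indeed, such a state would have $\Gamma\le0$ by Lemma 3. It would then be a rigid copy of $\mathbf p^*$ by Lemma 5, and $\mathbf p^*$ violates (4).

Multiply the centers of $\mathbf p^*$ by $t>1$ close to $1$. The rim disks become disjoint. As in the proof of Lemma 3, every hole then contains some $P_j$ or $Q_j$ and lies in the corresponding triangle. These triangles are covered at $t=1$ by Lemma 1(ii), so the total hole area tends to zero as $t\to1$.

A motion from this state to a hole-free state must cross the set of states at distance $\varepsilon$ from $\mathbf p^*$, where Theorem 1 applies. ∎

**Remark 1.** Barrier methods recover from a small violation by keeping it small while driving it to zero. Theorem 3 shows that, at these zoom ratios, no choice of barrier function can achieve this for the hole area.

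## V. Coverage Control

Theorem 2(i) requires particular zoom ratios. In this section, we show that controllers that never decrease the coverage objective face an obstruction at every ratio.

Let the density be $1$ on the whole plane, and let $f_i(q)$ be the sensing quality of Quadcopter $i$ at $q$. For $w\ge0$, define
$$\mathcal H_{\mathcal M}=\int\max_if_i\,dq,\qquad \mathcal H=\mathcal H_{\mathcal M}-w\Big(\sum_i\int f_i\,dq-\mathcal H_{\mathcal M}\Big).$$
This is the objective of [1] whenever ties between positive qualities have measure zero. We consider two sensing models.

- **(M1)** All radii equal $1$, the weight $w\ge0$ is arbitrary, and $f_i(q)=f(|q-x_i|)$. The profile $f$ is bounded, nonincreasing, positive on $[0,1)$, and zero on $(1,\infty)$.
- **(M2)** All radii have a common range $[\rho,1]$ with $\rho\in(0,1]$, the weight is $w=0$, and $f_i$ is the indicator of $\mathcal F_i$. Here we take $f$ to be the indicator of $[0,1]$.

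Model (M1) includes the quality function of [1] at a common fixed focal length and a common fixed altitude no smaller than the desired viewing distance. Let $\mathcal H_1=\int f(|q|)\,dq$. In both models, the maximum of $\mathcal H$ is $n\mathcal H_1$, and it is attained by disjoint FOVs.

For $n=N+1\ge6$, the *flower* consists of $n$ unit disks centered at $0$ and at the points $\zeta_j+\zeta_{j+1}$. It is the wheel with $k=1$ without its rim, now for any $N\ge5$. As in Lemma 3, the trios $\{O,A_{j-1},A_j\}$ are regular, their triangles tile the hull, and each $P_j$ is interior to its triangle because $2\alpha<\pi/2$. By Lemma 1, a nearby state is hole-free if $d(P_j)\le0$ for all $j$, and otherwise has a trio hole.

**Lemma 6.** *In (M1) and (M2), the flower is a strict local maximizer of $\mathcal H$, up to rigid motions, among admissible states without trio holes.*

*Proof.* See Appendix B. ∎

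**Theorem 4.** *Let $n\ge6$, and assume (M1) or (M2). There is a nonempty open set of hole-free states from which every motion that has no trio hole and never decreases $\mathcal H$ satisfies, at all times,*
$$\frac{\mathcal H}{\max\mathcal H}\le\frac{9\pi f(0)}{n\mathcal H_1}.$$
*In (M2), the right side is $9/n$. If holes are allowed, then from each of these states some motion reaches $\max\mathcal H$ without ever decreasing $\mathcal H$.*

*Proof.* The flower lies in a disk of radius $1+2\cos\alpha<3$. Choose $\varepsilon$ so that Lemma 6 holds up to distance $\varepsilon$ and all states within that distance fit in a disk of radius $3$. On these states, $\mathcal H\le\mathcal H_{\mathcal M}\le9\pi f(0)$.

The admissible states at distance exactly $\varepsilon$ with all $d(P_j)\le0$ form a compact set modulo rigid motions. On this set, $\mathcal H\le\mathcal H^*-\eta$ for some $\eta>0$, where $\mathcal H^*$ is the value at the flower.

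Contracting the centers of the flower slightly gives $d(P_j)<0$ and $\mathcal H>\mathcal H^*-\eta$. Both inequalities hold on an open neighborhood. A motion of the stated kind from this neighborhood never reaches distance $\varepsilon$.

If holes are allowed, first increase all radii to $1$, and then multiply the centers by an increasing factor $t\ge1$. Relative to its own center, each Voronoi cell is a convex set containing the origin and is scaled by $t$. Hence $\mathcal H_{\mathcal M}$ and $\mathcal H$ do not decrease, and the FOVs eventually become disjoint. ∎

**Remark 2.** Suppose that each input $u_i$ is the Euclidean projection of $\partial\mathcal H/\partial x_i$ onto a closed convex set containing zero. Then $\langle\partial\mathcal H/\partial x_i,u_i\rangle\ge|u_i|^2$, so $\mathcal H$ does not decrease. The quadratic program of [1] has this form at fixed altitude and focal length while its barrier values are nonnegative. Theorem 4 applies to every filter of this form that prevents trio holes, whichever barrier functions it uses.

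## VI. Conclusion

We showed that hole prevention alone can lock a team whose FOV radii are bounded. This occurs for identical quadcopters on a sequence of intervals of zoom ratios tending to zero, and for every ratio when one quadcopter has a suitable smaller maximal radius. At the critical ratios, small holes cannot be removed while keeping them small. Under the two sensing models considered, ascent controllers can also be confined to an $O(1/n)$ fraction of the optimal coverage.

Several questions remain. The parameter intervals and the open sets of initial states come from compactness. We have not estimated their sizes, and they may shrink quickly with $n$. We also have not determined whether a team of exactly identical quadcopters can lock at every zoom ratio. The case of a single fixed radius is the most natural open instance.

## Appendix A: Proof of Lemma 4

We write $\rho$ for $\rho^*$, and set
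$$g=\frac{c}{\cos\beta},\qquad \mu=kg\in(0,1],\qquad \nu=\frac{1+\mu}2 .$$
The addition formulas and $\sin\beta=ks$ give
$$\sin\gamma=\frac{2\nu sc}{g},\qquad \cos\gamma=\frac{1-2\nu s^2}{g},\qquad h=1-4\nu s^2, \tag{7}$$
$$2g^2=2\nu+(1-\mu)h,\qquad m=\frac{2\nu+h}{g}=kh+2g,\qquad \frac{1+h}{2\cos\gamma}=g. \tag{8}$$

*1) Equilibrium.* By symmetry, the forces balance at $o$, and only radial components need to be checked elsewhere. The outward and inward forces are both equal to:

- $h$ at $P_j$;
- $\cos\delta/\cos\gamma=h\cos\beta/\cos\gamma$ at $a_j$;
- $1$ at $Q_j$;
- $1$ at $b_j$, where each of the two struts contributes $s/(2s)$.

The signs are those of a proper stress.

*2) Flexes.* Subtract a translation so that $u(o)=0$. Let $\theta_j$, $U_j$, and $V_j$ be the angular velocities of the edges $oP_j$, $P_ja_j$, and $P_ja_{j-1}$. Computing $u(a_j)$ through $P_j$ and through $P_{j+1}$, in coordinates along the $j$-th axis, yields
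$$k\theta_je^{-\mathrm i\alpha}+U_je^{\mathrm i\beta}=k\theta_{j+1}e^{\mathrm i\alpha}+V_{j+1}e^{-\mathrm i\beta}.$$
The real and imaginary parts give $U_j-V_{j+1}=\mu(\theta_{j+1}-\theta_j)$ and $U_j+V_{j+1}=\theta_j+\theta_{j+1}$. Hence
$$U_j=\theta_j+\nu(\theta_{j+1}-\theta_j),\qquad V_j=\theta_j+\nu(\theta_{j-1}-\theta_j).$$

Opposite sides of the nondegenerate rhombus $P_ja_{j-1}Q_ja_j$ have equal angular velocities. Therefore $u(Q_j)=(W_j+\mathrm i\tau_j)\zeta_j$, where
$$W_j=-(U_j-V_j)\sin\gamma,\qquad \tau_j=k\theta_j+(U_j+V_j)\cos\gamma .$$
The cable $Q_jb_j$ is radial, so $u(b_j)=(W_j+\mathrm i\sigma_j)\zeta_j$ for some real $\sigma_j$.

The component of $u(b_{j+1})-u(b_j)$ along the strut must vanish:
$$s(W_j+W_{j+1})+c(\sigma_{j+1}-\sigma_j)=0. \tag{9}$$
Its transverse component is $\xi_j=c(W_{j+1}-W_j)-s(\sigma_j+\sigma_{j+1})$. Using the last identity in (8), we obtain
$$E=\sum_j\Big[kh\,\theta_j^2+g(U_j^2+V_j^2)+\frac{(\sigma_j-\tau_j)^2}{\rho}-\frac{\xi_j^2}{4s\rho}\Big]. \tag{10}$$

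Both (9) and (10) are invariant under a shift of $j$. The discrete Fourier transform thus splits $E$ into a sum over the modes $\theta_j=\theta e^{\mathrm ij\psi}$, $\sigma_j=\sigma e^{\mathrm ij\psi}$, where $\psi=2\pi l/N$ and $0\le l<N$. Each mode satisfies (9), and squares become squared moduli. Let $E_\psi$ be the bracket in (10) for one mode.

*3) The mode $\psi=0$.* Here $U=V=\theta$, $W=0$, $\tau=m\theta$, and $\xi=-2s\sigma$. Since $s/\rho=1/(m+\rho)$,
$$E_0=m|\theta|^2+\frac{|\sigma-m\theta|^2}{\rho}-\frac{|\sigma|^2}{m+\rho}=\frac{m\,|\sigma-(m+\rho)\theta|^2}{\rho(m+\rho)}.$$
This is nonnegative and vanishes only for a rigid rotation.

*4) The modes $\psi\ne0$.* Equation (9) gives $\sigma=\mathrm i(s/c)\cot(\psi/2)\,W$. The mode is therefore determined by $\theta$, and we may take $\theta=1$. Put
$$\chi=\sin^2(\psi/2),\qquad D=4\nu/g,\qquad y=k-D(1-\chi).$$
By (7) and (8), $m+k=Dc^2$, so $m+y=D(\chi-s^2)$. Direct substitution gives
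$$|U|^2=|V|^2=1-(1-\mu^2)\chi,\qquad W=-\mathrm i\nu scD\sin\psi,$$
$$\tau=m-D\chi(1-2\nu s^2),\qquad \sigma=2\nu s^2D(1-\chi).$$
It follows that
$$\tau-\sigma=m-D(h\chi+2\nu s^2)=-hy,$$
$$|\xi|^2=\frac{4|W|^2(\chi-s^2)^2}{c^2\chi}=4\nu gs^2(k-y)(m+y)^2 .$$

The first two terms of (10) sum to
$$K=kh+2g\mu^2+(1-\mu)g^2(k-y).$$
Since $k-y\ge0$ and $\mu\le1$, we have $K\ge\mu^2(kh+2g)=\mu^2m$. Altogether,
$$\rho E_\psi=\rho K+h^2y^2-s\nu g(k-y)(m+y)^2. \tag{11}$$

We now use the identity
$$\begin{aligned}mK-\nu g(k-y)(m+y)^2={}&mkh(1-\nu\mu)+mh\mu(2-\nu)\,y\\&+\nu g(2m-k+y)\,y^2 .\end{aligned}\tag{12}$$
The quadratic and cubic coefficients in $y$ agree by expansion. The constant terms agree because $K=kh+2g\mu\nu$ at $y=0$ and $m=kh+2g$. The linear terms agree because, by (8),
$$\nu g(m-2k)-(1-\mu)g^2=\nu(1-\mu+h)-(1-\mu)\Big(\nu+\frac{(1-\mu)h}2\Big)=h\mu(2-\nu).$$

The first term on the right side of (12) is nonnegative. So is the last, since $2m-k+y\ge2m-D=2h/g>0$. Finally, $\rho\ge ms+ms^2$ by (2). Combining these facts with (11) and $K\ge\mu^2m$ gives
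$$\rho E_\psi\ge(\mu ms)^2+(2-\nu)(\mu ms)(hy)+(hy)^2 .$$
As $0<2-\nu<2$ and $\mu ms>0$, the right side is positive. Every flex other than an infinitesimal rigid motion therefore has positive energy. ∎

## Appendix B: Proof of Lemma 6

Assume (M1) first. Since $\mathcal H=(1+w)\mathcal H_{\mathcal M}-wn\mathcal H_1$, it suffices to study $\mathcal H_{\mathcal M}$. Near the flower, the Delaunay triangulation consists of the $N$ acute triangles $oa_{j-1}a_j$. Their circumradii $r_j$ are at most $1$ exactly when there is no trio hole. Put $t=\sum_j(1-r_j)\ge0$.

*1) Inclusion–exclusion.* We use the following identity [11], [12]. For congruent disks, the indicator of the union is almost everywhere the alternating sum of the indicators of the intersections indexed by the vertices, edges, and triangles of the Delaunay triangulation. Applying it to the superlevel sets of $f$ gives
$$\mathcal H_{\mathcal M}=n\mathcal H_1-\sum_{\text{edges }e}\Lambda(\vartheta_e)+\sum_{\text{triangles}}\int\min(f_i,f_{i'},f_{i''})\,dq. \tag{13}$$
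Here the edge $e$ has length $2\cos\vartheta_e$, and
$$\Lambda(\vartheta)=2\int_{\cos\vartheta}^1J(x)\,dx,\qquad J(x)=\int_{\mathbb R}f\big(\sqrt{x^2+y^2}\big)\,dy .$$
The function $J$ is continuous, positive, and nonincreasing on $(0,1)$. Hence $\Lambda'(\vartheta)=2J(\cos\vartheta)\sin\vartheta$ is positive and strictly increasing on $(0,\pi/2)$.

Let $v$ be the circumcenter of the $j$-th triangle. A point $q$ in all three of its disks satisfies $2\langle q-v,v-x_i\rangle\le1-r_j^2$ for the three centers $x_i$. The vectors $v-x_i$ positively span the plane, uniformly near the flower, so $|q-v|=O(1-r_j)$. The last sum in (13) is therefore $O(t^2)$.

*2) Angles.* In a triangle of circumradius $r_j$, let $\varphi_e$ be the base angle of the isosceles triangle formed by the side $e$ and the circumcenter. The three angles $\varphi_e$ sum to $\pi/2$, and $\cos\vartheta_e=r_j\cos\varphi_e$. Thus, as the state tends to the flower,
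$$\vartheta_e=\varphi_e+(1-r_j)(\cot\varphi_e+o(1)).$$
At the flower, $\varphi_e=\alpha$ on the edges incident to $o$, and $\varphi_e=\pi/2-2\alpha$ on the outer edges.

In each triangle, the two angles $\varphi_e$ of the edges incident to $o$ add up to the angle at $o$. These angles at $o$ sum to $2\pi$. Hence the means of $\vartheta_e$ over the inner edges and over the outer edges are, respectively,
$$\alpha+\frac tN(\cot\alpha+o(1)),\qquad \frac\pi2-2\alpha+\frac tN(\tan2\alpha+o(1)).$$

Jensen's inequality in (13) now gives
$$\mathcal H_{\mathcal M}\le\mathcal H_{\mathcal M}^*-Ct+O(t^2)$$
for some $C>0$, where $\mathcal H_{\mathcal M}^*$ is the value at the flower. This is smaller than $\mathcal H_{\mathcal M}^*$ for small $t>0$. If $t=0$, strict convexity allows equality only when all edge lengths are those of the flower, in which case the state is a rigid copy of it.

*3) Model (M2).* Increase all radii to $1$. Each trio retains a common point, and the covered area does not decrease, so the result for (M1) applies. Equality forces the centers to be those of the flower. The three unit disks of each trio then have a single common point, which lies on all three boundaries. Hence none of the original radii was smaller than $1$. ∎

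## References

[1] R. Funada, M. Santos, R. Maniwa, J. Yamauchi, M. Fujita, M. Sampei, and M. Egerstedt, "Distributed coverage hole prevention for visual environmental monitoring with quadcopters via nonsmooth control barrier functions," *IEEE Trans. Robot.*, doi:10.1109/TRO.2023.3347132; arXiv:2211.02872.

[2] R. Funada, M. Santos, T. Gencho, J. Yamauchi, M. Fujita, and M. Egerstedt, "Visual coverage maintenance for quadcopters using nonsmooth barrier functions," in *Proc. IEEE Int. Conf. Robot. Autom.*, 2020.

[3] J. Liu and S. Bhattacharya, "Distributed harmonic-covariance feedback for hole closure in planar robot swarms," arXiv:2610.12637, 2026.

[4] M. F. Reis, A. P. Aguiar, and P. Tabuada, "Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria," *IEEE Control Syst. Lett.*, vol. 5, 2021.

[5] T. Biedl et al., "On reconfiguring tree linkages: Trees can lock," arXiv:cs/9910024, 1999.

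[6] G. Carlsson, J. Gorham, M. Kahle, and J. Mason, "Computational topology for configuration spaces of hard disks," arXiv:1108.5719, 2011.

[7] R. Connelly and Z. Zhang, "Rigidity of circle packings with flexible radii," arXiv:2206.07165, 2022.

[8] R. Connelly and W. Whiteley, "Second-order rigidity and prestress stability for tensegrity frameworks," *SIAM J. Discrete Math.*, vol. 9, pp. 453–491, 1996.

[9] R. Connelly, E. D. Demaine, and G. Rote, "Infinitesimally locked self-touching linkages with applications to locked trees," in *Physical Knots*, Contemp. Math., vol. 304, 2002.

[10] F. Aurenhammer, "Power diagrams: Properties, algorithms and applications," *SIAM J. Comput.*, vol. 16, pp. 78–96, 1987.

[11] D. Q. Naiman and H. P. Wynn, "Inclusion-exclusion-Bonferroni identities and inequalities for discrete tube-like problems via Euler characteristics," *Ann. Statist.*, vol. 20, pp. 43–76, 1992.

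[12] H. Edelsbrunner, "The union of balls and its dual shape," *Discrete Comput. Geom.*, vol. 13, pp. 415–440, 1995.
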